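# Optimal Angular Localization in the Recovery of 3D X-Ray Tomographic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Shearlet thresholding recovers a piecewise $C^2$ object from 3D X-ray data at white noise level $\varepsilon$ with mean square error (MSE) $O(\log(\varepsilon^{-1})\varepsilon^{2/3})$, and it computes each fine-scale coefficient from a narrow band of views. We determine how far this angular localization can be improved. Consider any estimator which is a linear combination of fixed functions, each coefficient being an arbitrary function of a fixed set of views. If a view enters at most $\Lambda$ coefficients on average, then the worst-case MSE is at least $c(\varepsilon^2/\Lambda)^{2/11}$, for every distribution of the dose over the directions. For $1\le\Lambda\le\varepsilon^{-5/3}$, this bound is attained up to a constant by a suitable finite scan, and up to a logarithm by shearlet thresholding with uniformly distributed directions. We also consider filtered backprojection with nonlinear filters, each reading $r$ views. For $1\le r\le\varepsilon^{-1/3}$, its best MSE over all scans and filters has the exact order $(\varepsilon^2/r)^{2/7}$.

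**Keywords** computed tomography · filtered backprojection · lower bounds · shearlets · X-ray transform

**Mathematics Subject Classification** 42C40 · 44A12 · 62C20

## 1 Introduction

A parallel-beam radiograph, or *view*, of a density $f$ on $\mathbb R^3$ in the direction $\Theta\in S^2$ is the planar image

$$P_\Theta f(x)=Pf(\Theta,x)=\int_{\mathbb R}f(x+t\Theta)\,dt,\qquad x\in\Theta^\perp .$$

A reconstruction method has to combine many such images and to suppress their noise. Classical filtered backprojection treats each view separately and adds the results. Methods which preserve edges usually let many views interact before deciding what is noise.

Guo and Labate [11] studied the recovery of a function which is $C^2$ away from a $C^2$ surface from the data $Y=Pf+\varepsilon W$. They proved that thresholding in a 3D shearlet frame has MSE $O(\log(\varepsilon^{-1})\varepsilon^{2/3})$, and that no estimator has a better exponent. Their method requires only limited interaction between the views, since a coefficient at scale $j$ depends on a fraction $O(2^{-j})$ of the directions. We ask whether another frame, or a more elaborate rule than thresholding, could reach the same accuracy with less.

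We measure the interaction by the *load* $\Lambda$, the average number of coefficients that a view is allowed to influence. Once the elements far from the object are discarded, the shearlet estimator has load $O(\varepsilon^{-5/3})$. Our main result, Theorem 3, is the worst-case bound

$$\mathrm{MSE}\ \ge\ c\,(\varepsilon^2/\Lambda)^{2/11}.$$

It holds for every linear combination of fixed functions whose coefficients are measurable functions of fixed, possibly overlapping, sets of views. In particular, the accuracy of [11] requires $\Lambda\ge c\,\varepsilon^{-5/3}(\log\varepsilon^{-1})^{-11/2}$. In this sense, *the angular localization of the shearlet decomposition can be improved by at most a logarithmic factor.* Theorem 5 shows that the bound is sharp for $1\le\Lambda\le\varepsilon^{-5/3}$: up to a constant if the scan may be chosen, and up to a logarithm for the scan of [11].

We also determine what can be achieved by denoising the radiographs before backprojecting them. If each filter reads $r$ views, where $1\le r\le\varepsilon^{-1/3}$, the best MSE over all scans and all nonlinear filters has the exact order

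$$(\varepsilon^2/r)^{2/7}$$

(Theorems 2 and 4). It is attained by a single-axis scan processed in disjoint groups of $r$ consecutive views. The exponent of $\varepsilon$ is therefore $4/7$ for every fixed $r$, and about $\varepsilon^{-1/3}$ views must be filtered together to reach $2/3$.

The lower bounds rely on the last step of the reconstruction being a sum. They do not restrict nonlinear post-processing of the reconstructed volume.

### 1.1 Background and Motivation

The Wavelet-Vaguelette Decomposition [9] gives the MSE exponent $1/2$ for this problem (see [11]). Directional systems were shown to be nearly optimal for the planar Radon transform by Candès and Donoho [4] and by Colonna, Easley, Guo and Labate [6]. The 3D case was treated in [11], which is the closest earlier work. Nearly minimax results for functions of bounded variation are found in [7]. The minimax bounds in these papers apply to all estimators, so they cannot detect the cost of an angular constraint.

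Such a cost has been seen experimentally. Buchholz et al. [3] report that denoising electron microscope projections one at a time gives worse tomograms than denoising the volume. Lower bounds are also known for distributed estimators which transmit a limited number of bits [17]. Those do not apply here, since our coefficients have unlimited precision. We know of no earlier lower bound in terms of the load or of $r$.

The exponent $2/11$ has a heuristic explanation. To reach MSE $h$, one must resolve plates of size $\sqrt h\times\sqrt h\times h$, which have about $h^{-3}$ positions and orientations. Even when seen edge-on, a plate has a radiograph of squared norm $O(h^{5/2})$. Each of $h^{-3}$ coefficients should therefore read a fraction $\varepsilon^2h^{-5/2}$ of the data, which suggests $\Lambda\gtrsim\varepsilon^2h^{-11/2}$.

To prove this for arbitrary systems and rules, we use the bulged spheres of [4,11], moved by a random rigid motion. We apply the multipoint Hammersley–Chapman–Robbins argument, in the form given by Derumigny and Schmidt-Hieber [8], to each term of the Hoeffding decomposition [10] of the estimator. Orthogonal expansions are used in a related way in the theory of low-degree algorithms [13,16]. The new step is Lemma 5, in which the load appears as a bound on the trace of an operator. The upper bound combines model selection [1] with a predictive coding of surfaces in the spirit of [5].

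### 1.2 Paper Organization

Section 2 defines the model and bounds the load of the shearlet estimator. Section 3 collects the facts on backprojection that we need. Section 4 contains the estimator, the lower bounds and their sharpness. An approximation theorem is proved in the Appendix.

## 2 Scans and Angularly Localized Estimators

Let $Q=[-\frac12,\frac12]^3$, let $\mathbb B$ be the unit ball, and fix a sufficiently large integer $A$. The class $\mathcal E^2(A)$ consists of the functions

$$f=f_0+f_1\chi_B ,$$

where $f_0,f_1$ are supported in $Q$ and have $C^2(\mathbb R^3)$ norm at most $1$, and $B\subset Q$ is an open set with $C^2$ boundary satisfying the following conditions.

- The surface $\partial B$ is covered by at most $A$ relatively open pieces. After a permutation of the coordinates, each is a graph $\{(v,E(v)):v\in V\}$ with $\|E\|_{C^2(\mathbb R^2)}\le A$.
- There is a subordinate partition of unity whose elements, as functions of $v$, are $A$-Lipschitz and compactly supported in the sets $V$.

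This is the class of [11], with the uniformity of the atlas made explicit. The constants $c,C>0$ depend only on $A$.

Functions in $\mathcal E^2(A)$ have uniformly bounded supremum and total variation. Hence $\|f-f(\cdot-y)\|_2^2\le C|y|$, and averaging over $|y|\le1/t$ gives

$$\int_{|\xi|>t}|\hat f(\xi)|^2\,d\xi\le C/t. \tag{1}$$

A *scan* is a Borel probability measure $\nu$ on $S^2$, which describes how the dose is distributed. Write $[F,G]=\int_{S^2}\int_{\Theta^\perp}FG\,dx\,d\nu(\Theta)$. We observe

$$Y=Pf+\varepsilon W,$$

where $W$ is Gaussian white noise for this inner product. The uniform measure gives the model of [11], up to a constant factor in $\varepsilon$. If $\nu$ is uniform on $K$ directions, we observe $K$ independent radiographs, each at noise level $\varepsilon\sqrt K$. The risk of an estimator is

$$\mathcal R(\tilde f)=\sup_{f\in\mathcal E^2(A)}\mathbb E_f\|\tilde f-f\|^2_{L^2(Q)}.$$

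For a Borel set $S\subset S^2$, let $Y_S$ be the data with directions in $S$. We study finite sums

$$\tilde f=\sum_l\Phi_l(Y_{S_l}), \tag{2}$$

where the *windows* $S_l$ are fixed and the $\Phi_l$ are measurable maps into $L^2(Q)$.

**Definition 1** The estimator (2) has *load at most* $\Lambda$ if each $\Phi_l$ takes values in a fixed finite-dimensional subspace $V_l$ and

$$\sum_l\nu(S_l)\dim V_l\le\Lambda .$$

**Definition 2** The estimator (2) is an *$r$-view backprojection* if the values of each $\Phi_l$ are constant along a fixed direction $\omega_l$ and $\sum_l\nu(S_l)\le r$.

For example, take $K$ equally weighted views and backproject $K$ filtered images, each computed from at most $r$ views. The result is an $r$-view backprojection. Both disjoint groups and sliding windows are allowed.

### 2.1 The load of the shearlet estimator

We recall the following facts from [11, Sections 2–4], for the uniform scan. The shearlets $s_\mu$ form a Parseval frame, and each coefficient $c_\mu=\langle f,s_\mu\rangle$ is a fixed multiple of $[Pf,U_\mu]$. The function $U_\mu(\Theta,\cdot)$ vanishes unless $\Theta^\perp$ meets $\operatorname{supp}\hat s_\mu$. At scale $j$ there are $O(4^j)$ orientations, and this support lies in a double cone of aperture $O(2^{-j})$.

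The estimator applies soft thresholding to finitely many unbiased empirical coefficients and sets the others to zero. It uses $O(\varepsilon^{-4/5})$ coarse-scale elements and the scales $\varepsilon^{-2/15}\lesssim2^j\lesssim\varepsilon^{-1/3}$. The proof of [11, Theorem 5] shows that the resulting coefficients satisfy

$$\sup_{f\in\mathcal E^2(A)}\sum_\mu\mathbb E_f|\tilde c_\mu-c_\mu|^2\le C\log(\varepsilon^{-1})\,\varepsilon^{2/3}. \tag{3}$$

**Proposition 1** *For the uniform scan and small $\varepsilon$, there is a shearlet thresholding estimator with load at most $C\varepsilon^{-5/3}$ and risk at most $C\log(\varepsilon^{-1})\varepsilon^{2/3}$.*

**Proof.** By [11, (8)], a shearlet with scale $j$ and translation index $k\in\mathbb Z^3$ satisfies $|s_\mu(x)|\le C_N4^j(1+|Mx-k|)^{-N}$ for every $N$. Here $M$ is the product of its shear and dilation matrices. The set $MQ$ lies in a box with sides $C4^j,C2^j,C2^j$.

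Discard the indices with $\operatorname{dist}(k,MQ)>2^j$. Their squared coefficients at scale $j$ add up to $O(2^{-Nj})$ for every $N$, so (3) remains valid. There remain $O(2^{6j})$ elements at scale $j$, each with a window of measure $O(2^{-j})$. The load is thus at most $C\varepsilon^{-4/5}+C\sum_{2^j\lesssim\varepsilon^{-1/3}}2^{5j}\le C\varepsilon^{-5/3}$. □

## 3 Backprojection from Finitely Many Views

We will twice use the following consequence of Taylor's formula:

$$\Big|e^{it}-\sum_{k\le n}\frac{(it)^k}{k!}\Big|\le2^{-n}\qquad\text{for real }|t|\le n/6. \tag{4}$$

### 3.1 Backprojections and polynomials

The next lemma connects Definitions 1 and 2. Its first part is the 3D form of an observation of Logan and Shepp [14].

**Lemma 1** *Let $\Omega\subset\mathbb B$ be a ball centered at $0$, and let $\Pi_n$ be the orthogonal projection of $L^2(\Omega)$ onto the polynomials of degree at most $n$, where $n\ge1$.*

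1. *For each direction $\omega$, $\Pi_n$ maps the functions constant along $\omega$ into a space of dimension at most $\binom{n+2}2$.*
2. *For $f\in\mathcal E^2(A)$, we have $\|f-\Pi_nf\|_{L^2(\Omega)}^2\le C/n$.*

**Proof.** Take $\omega=e_3$. The orthogonal projection $M_\omega$ onto the functions constant along $\omega$ averages over vertical chords. If $\Omega$ has radius $a$, it sends odd powers of $x_3$ to zero and $x_3^{2k}$ to $(a^2-x_1^2-x_2^2)^k/(2k+1)$. Hence the range of $M_\omega\Pi_n$ consists of polynomials in $x_1,x_2$ of degree at most $n$. The adjoint $\Pi_nM_\omega$ has the same rank, which proves part 1.

For part 2, truncate the Fourier integral of $f$ to $|\xi|\le n/50$ and replace the exponential by its Taylor polynomial. By (1) and (4), the squared error is at most $C/n+Cn^64^{-n}$. □

Thus, if $\tilde f$ is an $r$-view backprojection on $\Omega$, then $\Pi_n\tilde f$ has load at most $3rn^2$, and

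$$\|\Pi_n\tilde f-f\|^2_{L^2(\Omega)}\le\|\tilde f-f\|^2_{L^2(\Omega)}+C/n. \tag{5}$$

### 3.2 A stable discrete inversion formula

Let $0<h<1$, let $K\ge100/h$ be an integer, and put

$$\Theta_k=\big(\cos\tfrac{\pi k}K,\sin\tfrac{\pi k}K,0\big),\qquad k=1,\dots,K.$$

Write $|\xi|_*=(\xi_1^2+\xi_2^2)^{1/2}$, and let $d\eta_k$ be area measure on $\Theta_k^\perp$. Define

$$dm=\frac\pi K\,|\xi|_*\,\chi_{\{|\xi|\le1/h\}}\sum_{k=1}^Kd\eta_k,\qquad JG(x)=\int e^{2\pi ix\cdot\xi}G(\xi)\,dm(\xi).$$

The contribution of the $k$-th plane to $JG$ is constant along $\Theta_k$. By the Fourier Slice Theorem, the restriction of $\hat f$ to that plane is the Fourier transform of $P_{\Theta_k}f$. So $J\hat f$ is the usual filtered backprojection (cf. [15]).

**Lemma 2**

1. *If $u\in L^2(\mathbb R^3)$ is supported in $\{|x|\le a\}$, then $\int|\hat u|^2dm\le C_a\|u\|_2^2$.*
2. *$\|JG\|_{L^2(\mathbb B)}\le C\|G\|_{L^2(m)}$.*
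3. *$\|J\hat f-f\|^2_{L^2(\mathbb B)}\le Ch$ for $f\in\mathcal E^2(A)$.*

**Proof.** A unit ball centered at distance $t\le1+1/h$ from the $\xi_3$-axis meets at most $C(1+K/(1+t))$ planes. Each contributes mass at most $C(1+t)/K$. Hence all unit balls have $m$-measure at most $C$. Choose $\varphi\in C_c^\infty$ equal to $1$ on $\{|x|\le a\}$. Then $|\hat u|^2\le C_a|\hat u|^2*|\hat\varphi|$, and integration against $m$ gives part 1. Part 2 follows by duality.

In cylindrical coordinates, $m$ is Lebesgue measure on $\{|\xi|\le1/h\}$ with the angular integral replaced by the equispaced rule with $2K$ nodes. The two measures therefore agree on polynomials of degree at most $K$. For $x\in\mathbb B$, $y\in Q$ and $|\xi|\le 1/h$, we have $|2\pi(x-y)\cdot\xi|\le K/6$. By (4),

$$\Big|J\hat f(x)-\int_{|\xi|\le1/h}e^{2\pi ix\cdot\xi}\hat f(\xi)\,d\xi\Big|\le Ch^{-3}2^{-K}.$$

Part 3 now follows from (1). □

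## 4 Optimal Inversion under Angular Constraints

### 4.1 Sparse description of a group of views

Let $\varepsilon$ be small, let $r$ be an integer with $1\le r\le\varepsilon^{-1/3}$, and set $h=(\varepsilon^2/r)^{2/7}$. Then

$$\varepsilon^2=rh^{7/2},\qquad r\le h^{-1/2},\qquad\varepsilon^2\le h^3. \tag{6}$$

Choose a multiple $K$ of $r$ in $[100/h,101/h]$. Let $\nu$ be uniform on $\Theta_1,\dots,\Theta_K$, and divide these directions into $K/r$ groups of $r$ consecutive views.

Let $j_0$ be the least integer with $4^{j_0}\ge h^{-1/2}$, and $j_1$ the greatest with $4^{j_1}\le1/h$. For $j_0\le j\le j_1$, a group $g$, and $\lambda\in\{1,\frac12,\frac14,\dots\}$, define the *cell*

$$Z=\Big\{\xi\in\bigcup_{k\in g}\Theta_k^\perp:\ 4^j\le|\xi|<4^{j+1},\ \ |\xi|\le\frac1h,\ \ \frac\lambda2<\frac{|\xi|_*}{|\xi|}\le\lambda\Big\}.$$

Write $\lambda_Z=\lambda$, and let $\mathcal Z_j$ be the collection of cells of scale $j$. The cells partition $\{|\xi|\ge4^{j_0}\}$ up to an $m$-null set.

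A *codebook* is a finite family of functions $G$ with weights $L(G)\ge1$ such that $\sum_Ge^{-L(G)}\le1$. The following result is proved in the Appendix. It expresses the fact that, at high frequencies, a group mainly sees the part of $\partial B$ nearly tangent to its rays.

**Theorem 1** *Let $j_0\le j\le j_1$ and $\ell\ge1$. There are codebooks $\mathcal G_Z\subset L^2(Z,m)$, $Z\in\mathcal Z_j$, such that for every $f\in\mathcal E^2(A)$ one can choose $G_Z\in\mathcal G_Z$ with the following properties.*

1. *The approximation error satisfies*
$$\sum_{Z\in\mathcal Z_j}\|\hat f-G_Z\|^2_{L^2(Z,m)}\le C\,(4^{-j}\ell^{-4}+16^{-j}).$$
2. *The weights satisfy*
$$\sum_{Z\in\mathcal Z_j}\lambda_ZL(G_Z)\le C\,\frac Kr\,2^j\ell^3.$$

### 4.2 Recovery via nonlinear filtered backprojection

We need a standard oracle inequality (cf. [1]), and include its short proof.

**Lemma 3** *Let $F$ belong to a real Hilbert space, and let $y(G)=\langle F,G\rangle+\mathcal W(G)$, where $\mathcal W$ is a linear centered Gaussian process with $\operatorname{Var}\mathcal W(G)\le\sigma^2\|G\|^2$. If $\tilde G$ minimizes $\|G\|^2-2y(G)+8\sigma^2L(G)$ over a codebook, then*

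$$\mathbb E\|\tilde G-F\|^2\le C\min_G\big(\|G-F\|^2+\sigma^2L(G)\big).$$

**Proof.** Fix $G_0$ in the codebook and write $\mathcal W(G-G_0)=\sigma\|G-G_0\|\,t_G$, where $\operatorname{Var}t_G\le1$. We have

$$2\mathcal W(G-G_0)\le\tfrac12\|G-F\|^2+\tfrac12\|G_0-F\|^2+4\sigma^2t_G^2.$$

Minimality of $\tilde G$ therefore gives

$$\tfrac12\|\tilde G-F\|^2\le\tfrac32\|G_0-F\|^2+8\sigma^2L(G_0)+4\sigma^2\sum_G\big(t_G^2-2L(G)\big)_+ .$$

Each term of the last sum has expectation at most $4e^{-L(G)}$. □

**Theorem 2** *For small $\varepsilon$, each integer $1\le r\le\varepsilon^{-1/3}$ and the scan of Section 4.1, there is an $r$-view backprojection $\tilde f$, whose windows are the groups of $r$ consecutive views, such that*

$$\sup_{f\in\mathcal E^2(A)}\mathbb E_f\|\tilde f-f\|^2_{L^2(\mathbb B)}\le C\,(\varepsilon^2/r)^{2/7}.$$

**Proof.** Regard $L^2(m)$ as a real Hilbert space. The $k$-th radiograph is $Y_k=P_{\Theta_k}f+\varepsilon\sqrt K\,W_k$, with independent planar white noises $W_k$. For $G\in L^2(m)$ put

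$$y(G)=\frac\pi K\sum_k\Big\langle Y_k,\ \operatorname{Re}\mathcal F_2^{-1}\big(|\xi|_*\chi_{\{|\xi|\le1/h\}}G|_{\Theta_k^\perp}\big)\Big\rangle,$$

where $\mathcal F_2$ is the planar Fourier transform. By Plancherel's theorem,

$$\mathbb E_f\,y(G)=\operatorname{Re}\int\hat f\,\overline G\,dm,\qquad\operatorname{Var}y(G)\le\pi\varepsilon^2\int|\xi|_*|G|^2dm. \tag{7}$$

At low frequencies we use the linear estimator $\tilde f_{\rm low}(x)=y(e^{-2\pi ix\cdot\xi}\chi_{\rm low})$, where $\chi_{\rm low}$ is the indicator function of $\{|\xi|<4^{j_0}\}$. Its mean is $\operatorname{Re}J(\hat f\chi_{\rm low})(x)$. By (6) and (7), its variance at each point is at most $C\varepsilon^2h^{-2}\le Ch$.

On each cell $Z\in\mathcal Z_j$, we apply Lemma 3 to the codebook of Theorem 1, with

$$\sigma^2=\pi\varepsilon^24^{j+1}\lambda_Z,\qquad\ell=M_j^{1/3},\qquad M_j=4^{-j}/h\ge1 .$$

The selected function $\tilde G_Z$ depends only on the views in the group of $Z$. Since $\varepsilon^2K/r\le Ch^{5/2}$,

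$$\begin{aligned}\sum_{Z\in\mathcal Z_j}\mathbb E_f\|\tilde G_Z-\hat f\|^2_{L^2(Z,m)}&\le C\big(4^{-j}\ell^{-4}+16^{-j}+h^{5/2}8^j\ell^3\big)\\&=C\big(hM_j^{-1/3}+16^{-j}+hM_j^{-1/2}\big).\end{aligned}$$

The sum over $j_0\le j\le j_1$ is at most $Ch$. By Lemma 2, the estimator

$$\tilde f=\tilde f_{\rm low}+\operatorname{Re}J\Big(\sum_Z\tilde G_Z\Big)$$

has MSE at most $Ch$ on $\mathbb B$. Its $k$-th planar contribution is constant along $\Theta_k$ and depends only on the group containing $k$. These $K$ windows each have measure $r/K$, as required by Definition 2. □

### 4.3 Lower bound for the MSE rate

We now come to the main result.

**Theorem 3** *For every scan $\nu$, every $0<\varepsilon\le1$ and every $\Lambda\ge1$, each estimator with load at most $\Lambda$ satisfies*

$$\mathcal R(\tilde f)\ge c\,(\varepsilon^2/\Lambda)^{2/11}.$$

We first construct the test objects. In this subsection $h>0$ is a free small parameter, $\Omega=\{|x|<\frac18\}$, and all estimators are restricted to $\Omega$. This restriction does not increase the load.

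Let $\rho=\frac1{32}$. Fix $\alpha\in C_c^\infty(\mathbb B)$ with $0\le\alpha\le1$ and $\alpha=1$ on $\{|x|\le\frac12\}$. Choose $N\ge c/h$ points $n_i\in S^2$ at mutual distance at least $3\sqrt h$, and define the disjoint bulges

$$B_i=\Big\{tn:\ n\in S^2,\ \rho\le t<\rho+h\,\alpha\big((n-n_i)/\sqrt h\big)\Big\}.$$

Fix $c_0>0$ such that some admissible $f_1$ equals $c_0$ on $\{|x|\le\frac38\}$. Set

$$\psi_i=c_0\chi_{B_i},\qquad f_z=c_0\chi_{\{|x|<\rho\}}+\sum_iz_i\psi_i,\qquad z\in\{0,1\}^N .$$

For a rigid motion $g(x)=Ox+a$, write $u^g=u\circ g^{-1}$. Let $\operatorname{Avg}$ denote the average over independent uniform $O\in SO(3)$, $|a|\le\rho$ and $z\in\{0,1\}^N$.

The radius functions of these solids are bounded in $C^2$, and they tend to $\rho$ in $C^1$ as $h\to0$. So six coordinate charts with uniform bounds cover each boundary. For large $A$ and small $h$, every $f_z^g$ is therefore supported in $\Omega$ and belongs to $\mathcal E^2(A)$, as do its translates by vectors of length at most $\frac14$. In particular,

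$$\mathcal R_h(\tilde f):=\operatorname{Avg}\,\mathbb E_{f_z^g}\|\tilde f-f_z^g\|^2_{L^2(\Omega)}\le\mathcal R(\tilde f).$$

**Lemma 4** *We have $\|\psi_i\|_2\le Ch$ and, for all $\Theta\in S^2$ and $t\in\mathbb R^N$,*

$$\Big\|P_\Theta\sum_it_i\psi_i^g\Big\|_2^2\le C_1h^{5/2}|t|^2. \tag{8}$$

*There are also orthonormal functions $u_i$, supported in $\{|x|<2\rho\}$, such that $\langle\psi_i,u_i\rangle=c_1h$ with $c_1>0$, and*

$$\operatorname{Avg}\,\langle Du_i^g,u_i^g\rangle\le C_2h^3\operatorname{tr}D \tag{9}$$

*for every fixed positive semidefinite operator $D$ of finite rank on $L^2(\Omega)$.*

**Proof.** Each bulge has volume $O(h^2)$. A line meets the shell $\{\rho\le|x|\le\rho+h\}$ in a set of length $O(\sqrt h)$. The Cauchy–Schwarz inequality along each line gives (8).

Let $U_1\ge0$ be a smooth radial function on $\mathbb R^2$ supported in $\{|y|\le\frac1{64}\}$. Let $U_2$ be a smooth odd function supported in $\{\frac14\le|t|\le\frac12\}$ and nonnegative for $t>0$. Normalize both in $L^2$, and put

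$$u_i(tn_i+y)=h^{-1}U_1(y/\sqrt h)\,U_2\big((t-\rho)/h\big),\qquad y\perp n_i .$$

These functions have unit norm and disjoint supports. On the support of $u_i$ we have $0\le|tn_i+y|-t\le h/128$. It follows that the positive part of $u_i$ is supported in $B_i$, and the negative part in $\{|x|<\rho\}$. This gives $\langle\psi_i,u_i\rangle=c_1h$.

Let $\xi'$ be the component of $\xi$ orthogonal to $n_i$. Since $\hat U_2(0)=0$,

$$|\hat u_i(\xi)|^2\le Ch^4|\xi|^2(1+\sqrt h\,|\xi'|)^{-4}.$$

The mean of the last factor over the sphere of radius $|\xi|$ is at most $C/(h|\xi|^2)$. Hence the mean of $|\hat u_i(O^{-1}\xi)|^2$ over rotations is at most $Ch^3$, for every $\xi$.

For $\phi\in L^2(\Omega)$, extend the integration over $a$ to all of $\mathbb R^3$ and apply Plancherel's theorem. This yields

$$\operatorname{Avg}\,\langle u_i^g,\phi\rangle^2\le C\int|\hat\phi(\xi)|^2\int_{SO(3)}|\hat u_i(O^{-1}\xi)|^2\,dO\,d\xi\le C_2h^3\|\phi\|^2 .$$

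Diagonalizing $D$ gives (9). □

The next lemma limits how strongly the mean of an estimator with small load can respond to perturbations of the object. We write $\operatorname{Var}_fF=\mathbb E_f\|F-\mathbb E_fF\|^2$.

**Lemma 5** *Let $\beta>0$. Let $F$ be an $L^2(\Omega)$-valued estimator of the form (2), with load at most $\Lambda$ and $\beta\nu(S_l)\le1$ for all $l$. There is a positive semidefinite operator $D$ of finite rank, depending only on $\beta$, $\nu$ and the pairs $(S_l,V_l)$, with*

$$\operatorname{tr}D\le2\beta\Lambda$$

*and the following property. Suppose that $f,\phi_1,\dots,\phi_N\in L^2(\Omega)$, that $\mathbb E_f\|F\|^2<\infty$, and that*

$$\Big\|P_\Theta\sum_it_i\phi_i\Big\|_2^2\le\beta\varepsilon^2|t|^2\qquad\text{for all }\Theta\in S^2,\ t\in\mathbb R^N. \tag{10}$$

*Then, for all $w_1,\dots,w_N\in L^2(\Omega)$,*

$$\Big|\sum_i\langle\mathbb E_{f+\phi_i}F-\mathbb E_fF,\,w_i\rangle\Big|^2\le\operatorname{Var}_fF\ \sum_i\langle Dw_i,w_i\rangle . \tag{11}$$

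**Proof.** Let $X_1,\dots,X_p$ be the partition of $S^2$ generated by the windows, and put $I_l=\{k:X_k\subset S_l\}$. The blocks $Y_{X_k}$ are independent. For nonempty $T\subset\{1,\dots,p\}$, define

$$V_T=\sum_{l:\,T\subset I_l}V_l,\qquad\gamma_T=\prod_{k\in T}\big(e^{\beta\nu(X_k)}-1\big).$$

Let $\Pi_T$ be the orthogonal projection onto $V_T$, and set $D=\sum_{T\ne\emptyset}\gamma_T\Pi_T$. Then

$$\operatorname{tr}D\le\sum_l\dim V_l\sum_{\emptyset\ne T\subset I_l}\gamma_T=\sum_l\dim V_l\,\big(e^{\beta\nu(S_l)}-1\big)\le2\beta\Lambda .$$

Under the law determined by $f$, consider the orthogonal Hoeffding decomposition $F=\mathbb E_fF+\sum_{T\ne\emptyset}F_T$. Its terms are

$$F_T=\mathbb E_f\Big[\sum_{U\subset T}(-1)^{|U|}F(Y^U)\ \Big|\ Y_{X_k},\,k\in T\Big],$$

where $Y^U$ is obtained by replacing the blocks indexed by $U$ with those of an independent copy of $Y$. If $T\not\subset I_l$, the summand $\Phi_l$ cancels in the alternating sum. Hence $F_T$ takes values in $V_T$. This argument needs no integrability of the individual $\Phi_l$.

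Put $v_{ik}=\varepsilon^{-1}\chi_{X_k}P\phi_i$. The likelihood ratio of $f+\phi_i$ with respect to $f$ is $\prod_k\mathcal L_{ik}$, where

$$\mathcal L_{ik}=\exp\big([W,v_{ik}]-\tfrac12[v_{ik},v_{ik}]\big).$$

Its Hoeffding components are $\Delta_{iT}=\prod_{k\in T}(\mathcal L_{ik}-1)$. Therefore

$$\mathbb E_{f+\phi_i}F-\mathbb E_fF=\sum_{T\ne\emptyset}y_{iT},\qquad y_{iT}=\mathbb E_f[F_T\Delta_{iT}]\in V_T .$$

Moreover,

$$\mathbb E_f[\Delta_{iT}\Delta_{i'T}]=\prod_{k\in T}\big(e^{[v_{ik},v_{i'k}]}-1\big). \tag{12}$$

By (10), the matrix $([v_{ik},v_{i'k}])_{i,i'}$ has operator norm at most $\beta\nu(X_k)$. The operator norm is submultiplicative for entrywise products, since such a product is a submatrix of the tensor product. Expanding the exponentials shows that the Gram matrix (12) has norm at most $\gamma_T$.

Bessel's inequality, applied to each coordinate of $F_T$, now gives $\sum_i\|y_{iT}\|^2\le\gamma_T\,\mathbb E_f\|F_T\|^2$. Since $y_{iT}\in V_T$,

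$$\Big|\sum_i\langle y_{iT},w_i\rangle\Big|\le\big(\mathbb E_f\|F_T\|^2\big)^{1/2}\Big(\gamma_T\sum_i\|\Pi_Tw_i\|^2\Big)^{1/2}.$$

Summing over $T$ with the Cauchy–Schwarz inequality proves (11). □

**Proof of Theorem 3.** We show that there are $h_0,c_*>0$ such that, for every estimator with load at most $\Lambda$,

$$h\le h_0\ \text{ and }\ \Lambda\le c_*\varepsilon^2h^{-11/2}\quad\Longrightarrow\quad\mathcal R_h(\tilde f)\ge c_*h. \tag{13}$$

The theorem follows by taking $h$ to be a small constant multiple of $(\varepsilon^2/\Lambda)^{2/11}$.

Assume that $R=\mathcal R_h(\tilde f)$ is finite. Put

$$\beta=C_1h^{5/2}\varepsilon^{-2},\qquad\delta=C_2h^3\beta\Lambda\le C_1C_2c_* .$$

We first remove the large windows. Let $H$ be the sum of the spaces $V_l$ with $\beta\nu(S_l)>1$, so that $\dim H\le\beta\Lambda$. Let $\Pi$ be the orthogonal projection onto $H^\perp$. Then $F=\Pi\tilde f$ involves only windows with $\beta\nu(S_l)\le1$, and its load is at most $\Lambda$. Lemma 5 provides an operator $D$ for $F$, which does not depend on $g$ or $z$.

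We drop the superscript $g$ from the notation. Applying (9) to $I-\Pi$ gives, for small $c_*$,

$$\operatorname{Avg}\,\langle\Pi\psi_i,u_i\rangle\ge c_1h-Ch\sqrt\delta\ge c_1h/2 . \tag{14}$$

Write $\mathbb E_{f_z}F=\Pi f_z+d_z$. Since $\Pi$ is a contraction,

$$\operatorname{Avg}\big(\|d_z\|^2+\operatorname{Var}_{f_z}F\big)\le R.$$

Let $z^i$ be $z$ with its $i$-th entry flipped, and put $\sigma_i=1-2z_i$. Then $f_{z^i}=f_z+\sigma_i\psi_i$. We estimate from both sides the quantity

$$X=\operatorname{Avg}\sum_i\langle\mathbb E_{f_{z^i}}F-\mathbb E_{f_z}F,\ \sigma_iu_i\rangle .$$

The map $z\mapsto z^i$ preserves the uniform distribution and changes the sign of $\sigma_i$. Using (14) and the orthonormality of the $u_i$, we obtain

$$X=\operatorname{Avg}\sum_i\langle\Pi\psi_i,u_i\rangle-2\operatorname{Avg}\Big\langle d_z,\sum_i\sigma_iu_i\Big\rangle\ge\frac{c_1Nh}2-2\sqrt{NR}.$$

On the other hand, (8) allows us to use (11) with $\phi_i=\sigma_i\psi_i$ and $w_i=\sigma_iu_i$. By the Cauchy–Schwarz inequality and (9),

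$$X\le\sqrt R\,\big(NC_2h^3\operatorname{tr}D\big)^{1/2}\le\sqrt{2\delta NR}\le\sqrt{NR},$$

again for small $c_*$. Hence $R\ge c_1^2Nh^2/36\ge ch$. After decreasing $c_*$ if necessary, this is (13). □

### 4.4 Exact rates

The first consequence is that Theorem 2 cannot be improved. When single views are processed separately, the bound holds even if their contributions are not backprojections.

**Theorem 4** *Let $0<\varepsilon\le1$.*

1. *For every scan and every $r\ge1$, each $r$-view backprojection satisfies $\mathcal R(\tilde f)\ge c\,(\varepsilon^2/r)^{2/7}$.*
2. *For every scan with finitely many views $Y_1,\dots,Y_K$, and arbitrary measurable maps $\Phi_k$ into $L^2(Q)$, the estimator $\tilde f=\sum_k\Phi_k(Y_k)$ satisfies $\mathcal R(\tilde f)\ge c\,\varepsilon^{4/7}$.*

**Proof.** For part 1, use (5) on $\Omega=\{|x|<\frac18\}$. Take $n=\lceil C'/h\rceil$, with $C'$ so large that the last term of (5) is at most $c_*h/2$. The load of $\Pi_n\tilde f$ is at most $Crh^{-2}$. If $h$ is a sufficiently small constant multiple of $(\varepsilon^2/r)^{2/7}$, then (13) applies to $\Pi_n\tilde f$, and we obtain

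$$\mathcal R_h(\tilde f)\ge c_*h/2. \tag{15}$$

For part 2, we translate the data and read the reconstruction at a fixed point. This device is used for linear methods in [2]. Assume $\mathcal R(\tilde f)<\infty$. Write $\tau_af=f(\cdot-a)$, and let $\tau_aY_k$ be the $k$-th radiograph translated by the projection of $a$ onto its plane. Choose jointly measurable versions of $\Phi_k(y)(x)$, and define

$$\tilde f_{x_0}(x)=\sum_k\Phi_k(\tau_{x_0-x}Y_k)(x_0),\qquad x,x_0\in\Omega .$$

As a function of $x$, the $k$-th term is constant along the $k$-th viewing direction.

We check that these terms are square integrable. The variables $\Phi_k(Y_k)$ are independent and their sum has a finite second moment, so $\mathbb E_0\|\Phi_k(Y_k)\|^2<\infty$. The law of the data for $f=0$ is translation invariant. By Fubini's theorem, for almost every $x_0$, each term belongs to $L^2(\Omega)$ almost surely. The same holds for every $f$, since the laws of the data are equivalent. Thus $\tilde f_{x_0}$ is a $1$-view backprojection on $\Omega$.

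The translated data $\tau_aY$ have the law corresponding to $\tau_af$, and $f(x)=\tau_{x_0-x}f(x_0)$. The substitution $a=x_0-x$ gives

$$\int_\Omega\mathcal R_h(\tilde f_{x_0})\,dx_0\le\operatorname{Avg}\int_{|a|\le1/4}\mathbb E_{\tau_af_z^g}\|\tilde f-\tau_af_z^g\|^2_{L^2(\Omega)}\,da\le8|\Omega|\,\mathcal R(\tilde f).$$

Now apply (15) with $r=1$. □

Finally, we show that Theorem 3 is sharp.

**Theorem 5** *Let $\varepsilon$ be small and $1\le\Lambda\le\varepsilon^{-5/3}$.*

1. *There are a finite scan and an estimator with load at most $\Lambda$ and risk at most $C(\varepsilon^2/\Lambda)^{2/11}$.*
2. *For the uniform scan, there is a shearlet thresholding estimator with load at most $\Lambda$ and risk at most $C\log(\varepsilon^{-1})(\varepsilon^2/\Lambda)^{2/11}$.*

**Proof.** Put $\delta=(C'\varepsilon^2/\Lambda)^{3/11}$, where $C'\ge1$ is a large constant, and put $t=\varepsilon^2/\delta^2$. Then $\delta$ is small, $0<t\le1$, and $t\delta^{-5/3}=\Lambda/C'$.

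For part 1, apply Theorem 2 at noise level $\delta$ with $r=\lfloor\delta^{-1/3}\rfloor$, and then apply (5) on $\mathbb B$ with $n=\lceil\delta^{-2/3}\rceil$. This gives a finite scan and an estimator with risk at most $C\delta^{2/3}$ and load at most $C\delta^{-5/3}$. Multiply the scan measure by $t$ and put the remaining mass on an unused direction. At noise level $\varepsilon$, the views that are used have the same law as before. The load is now at most $Ct\delta^{-5/3}\le\Lambda$.

For part 2, take the estimator of Proposition 1 at noise level $\delta$. It is a Lipschitz function of finitely many statistics $[Y,U_\mu]$. Choose Borel sets $X_n\subset S^2$ such that $\chi_{X_n}\to t$ in the weak-$*$ topology of $L^\infty(\nu)$. At noise level $\varepsilon$, replace these statistics by $t^{-1}[Y,\chi_{X_n}U_\mu]$.

Their covariances converge to $\delta^2[U_\mu,U_{\mu'}]$. Their means converge to $[Pf,U_\mu]$, uniformly on $\mathcal E^2(A)$, because this class is relatively compact in $L^2(Q)$ by (1). So the risk converges to that of the original estimator, which is at most $C\log(\delta^{-1})\delta^{2/3}$. The measure of each window converges to $t$ times its original value. For $C'$ large, a sufficiently large $n$ gives the result. □

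The upper bounds without a logarithm use finite scans. We do not know whether the logarithm in Theorem 5(2) can be removed, and we do not claim that Theorem 4(1) is sharp for the uniform scan.

## 5 Appendix: The Proof of Theorem 1

We first count the cells close to a given direction.

**Lemma 6** *Let $n\in S^2$ and $t\ge r/K$. The sum of $\lambda_Z$ over the cells $Z\in\mathcal Z_j$ containing a point $\xi$ with $\big|\xi/|\xi|-n\big|\le t$ is at most $CtK/r$.*

**Proof.** The sum over all cells of $\mathcal Z_j$ is at most $2K/r$, so we may assume $t\le1$. Put $d=|n|_*$. A cell that is counted has $\lambda_Z\le2(d+t)$, and its group contains a direction with $|n\cdot\Theta_k|\le t$.

The angles in $[0,\pi]$ satisfying this last condition form at most two intervals, of total length at most $2\pi t/(d+t)$. They meet at most $C\big(1+\frac Kr\frac t{d+t}\big)$ groups. Each group contributes at most $4(d+t)$ to the sum. Since $tK/r\ge1$, the result follows. □

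**Reduction to one chart.** Put $s=4^{-j}$. For $\xi\neq0$,

$$\hat f(\xi)=\frac{\xi\cdot\widehat{\nabla f}(\xi)}{2\pi i|\xi|^2}, \tag{16}$$

and the multiplier has size at most $s$ on the cells of scale $j$. The absolutely continuous part $\nabla f_0+\chi_B\nabla f_1$ of $\nabla f$ is bounded and supported in $Q$. By Lemma 2(1), omitting it causes a total squared error of at most $Cs^2$.

By the divergence theorem and the partition of unity, each component of the singular part is a sum of at most $A$ measures of the following form. After a permutation of the coordinates, $\mu$ is the image of $b(v)\,dv$ under $v\mapsto(v,E(v))$. Here $\|E\|_{C^2}\le A$, the function $b$ is supported in $[-\frac12,\frac12]^2$, and $\|b\|_\infty+\operatorname{Lip}b\le C$.

It suffices to approximate each $\hat\mu$ with total squared error

$$C(1+\ell^{-4}/s) \tag{17}$$

and with the weight bound of Theorem 1(2). Indeed, reserve $A$ slots for each component and each coordinate plane, and fill the unused slots with zero. Then combine the $9A$ codewords by (16) and add their weights.

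**Construction of the approximation.** Let $\mathcal D_i$ be the set of dyadic squares $q\subset[-1,1]^2$ of side $2^{-i}$, and let $v_q$ be the center of $q$. For $0\le i\le j$, give $q\in\mathcal D_i$ the *label* $(a_q,p_q)$, obtained by rounding $E(v_q)$ to $4^{-i}\mathbb Z$ and $\nabla E(v_q)$ to $2^{-i}\mathbb Z^2$. If $q'$ is a child of $q$, Taylor's formula gives

$$|p_{q'}-p_q|\le C2^{-i},\qquad|a_{q'}-a_q-p_q\cdot(v_{q'}-v_q)|\le C4^{-i}. \tag{18}$$

For $q\in\mathcal D_j$, the function

$$e_q(y)=s^{-1}\big(E(v_q+2^{-j}y)-a_q-2^{-j}p_q\cdot y\big)$$

lies in a fixed ball of $C^2([-1,1]^2)$. By the theorem of Kolmogorov and Tikhomirov [12], for $0<\delta\le1$ this ball contains a $\delta$-net in the uniform norm with at most $e^{C/\delta}$ elements. Take $\delta=\ell^{-2}$. Let $\tilde e_q$ be an element of the net nearest to $e_q$, and let $\tilde b_q$ be $b(v_q)$ rounded to $\delta\mathbb Z$. We add $(\tilde e_q,\tilde b_q)$ to the label of $q$. This pair has at most $e^{C\ell^2}$ possible values.

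Choose $w\in C_c^\infty((-1,1)^2)$ whose integer translates add up to $1$. Multiplication by $w(2^j(v-v_q))$ splits $\mu$ as $\sum_{q\in\mathcal D_j}\mu_q$. Write $\xi=(\zeta,\tau)\in\mathbb R^2\times\mathbb R$ in the coordinates of the chart. Then

$$\hat\mu_q(\xi)=s\,e^{-2\pi i(\zeta\cdot v_q+\tau a_q)}\int w(y)\,b(v_q+2^{-j}y)\,e^{-2\pi is\tau e_q(y)}\,e^{-2\pi i2^{-j}(\zeta+\tau p_q)\cdot y}\,dy. \tag{19}$$

Let $\mu_q'$ be the measure obtained by replacing $b$ with the constant $\tilde b_q$ and $e_q$ with $\tilde e_q$. It is determined by $q$ and its label.

Let $I$ range over the cubes of a grid of side $2^j$ which meet $\{4^j\le|\xi|<4^{j+1}\}$, and denote their centers by $\xi_I=(\zeta_I,\tau_I)$. Write $q\sim I$ if $|\zeta_I+\tau_Ip_q|\le\ell2^j$. Our approximation of $\hat\mu$ is

$$G(\xi)=\sum_{q\sim I}\widehat{\mu_q'}(\xi)\quad\text{for }\xi\in I,\qquad G_Z=G|_Z .$$

**Proof of Theorem 1(1).** Plancherel's theorem in the variable $\zeta$, applied to (19), gives

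$$\int|\hat\mu_q-\widehat{\mu_q'}|^2\,d\zeta\le Cs\,(s+\ell^{-4})(1+s|\tau|)^2. \tag{20}$$

The function $w\tilde b_qe^{-2\pi is\tau\tilde e_q}$ has $H^2$ norm at most $C(1+s|\tau|)^2$. Hence also

$$\int\big(1+2^{-j}|\zeta+\tau p_q|\big)^4\,|\widehat{\mu_q'}|^2\,d\zeta\le Cs\,(1+s|\tau|)^4. \tag{21}$$

Fix $\kappa\in C_c^\infty(\mathbb B)$ with $|\hat\kappa|\ge1$ on $Q$, and define $\hat\kappa_I(\xi)=\hat\kappa(2^{-j}(\xi-\xi_I))$. Then $\kappa_I$ is supported in $\{|x|\le2^{-j}\}$. Suppose that each $\sigma_q$ is one of $0$, $\mu_q'$ and $\mu_q-\mu_q'$. The functions $\kappa_I*\sigma_q$ are supported in a fixed ball, and their supports have bounded overlap. By Lemma 2(1),

$$\int_I\Big|\sum_q\hat\sigma_q\Big|^2dm\le C\Big\|\sum_q\kappa_I*\sigma_q\Big\|_2^2\le C\sum_q\int|\hat\sigma_q|^2|\hat\kappa_I|^2\,d\xi. \tag{22}$$

Since $|\tau_I|\le C/s$, we have $1+s|\tau|\le C(1+2^{-j}|\xi-\xi_I|)$. The rapid decay of $\hat\kappa$ then yields

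$$\sum_I\big(1+2^{-j}|\xi-\xi_I|\big)^4|\hat\kappa_I(\xi)|^2\le C(1+s|\tau|)^{-6}. \tag{23}$$

If $q\not\sim I$, then $\ell\le C(1+2^{-j}|\zeta+\tau p_q|)(1+2^{-j}|\xi-\xi_I|)$. It follows that

$$\sum_{I:\,q\not\sim I}|\hat\kappa_I(\xi)|^2\le C\ell^{-4}\big(1+2^{-j}|\zeta+\tau p_q|\big)^4(1+s|\tau|)^{-6}. \tag{24}$$

On the cube $I$ we have

$$\hat\mu-G=\sum_q\big(\hat\mu_q-\widehat{\mu_q'}\big)+\sum_{q\not\sim I}\widehat{\mu_q'}.$$

Apply (22) to both sums, and add over $I$. By (20) and (23), each $q$ contributes at most $C(s+\ell^{-4})$ through the first sum. By (21) and (24), it contributes at most $C\ell^{-4}$ through the second. There are $4/s$ squares in $\mathcal D_j$, which proves (17). □

**Proof of Theorem 1(2).** For a cell $Z$, let $\mathcal T_Z$ consist of the squares $q\in\mathcal D_j$ such that $q\sim I$ for some $I$ meeting $Z$, together with all their ancestors. The function $G_Z$ is determined by this forest and its labels.

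A forest with $t$ nodes is specified by recording which roots are present and, for each node, which children are present. This takes $4(t+1)$ bits. A root has a bounded number of possible pairs $(a_q,p_q)$. By (18), the same is true of every other node once its parent's pair is known. Including the additional labels at level $j$, at most $e^{C(1+\ell^2t)}$ labelled forests with $t$ nodes can occur.

Let $\mathcal G_Z$ be the family of functions determined by all the labelled forests that can occur. Assign them the weights $L=C'(1+\ell^2t)$. For large $C'$ this is a codebook, and it does not depend on $\mu$.

It remains to bound the sizes of the forests. Let $q\in\mathcal D_i\cap\mathcal T_Z$. It has a descendant $q'\in\mathcal D_j$ with $q'\sim I$, where $I$ contains a point $\xi=(\zeta,\tau)$ of $Z$. Since $|p_{q'}-\nabla E(v_q)|\le C2^{-i}$,

$$|\zeta+\tau\nabla E(v_q)|\le C\,(\ell2^{-j}+2^{-i})\,|\xi| .$$

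Thus $\xi/|\xi|$ lies within $t_i=C(\ell2^{-j}+2^{-i})$ of one of the two unit normals to the graph at $v_q$. By (6), we have $t_i\ge2^{-j}\ge\sqrt h\ge r/K$. Lemma 6 now gives

$$\sum_{Z\in\mathcal Z_j}\lambda_Z\,\#\mathcal T_Z\le C\,\frac Kr\sum_{i=0}^j4^i\,(\ell2^{-j}+2^{-i})\le C\,\frac Kr\,2^j\ell .$$

Since $\sum_{Z\in\mathcal Z_j}\lambda_Z\le2K/r$, we conclude that $\sum_{Z\in\mathcal Z_j}\lambda_ZL(G_Z)\le C\frac Kr2^j\ell^3$. □
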